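\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist{nosep}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\re}{Re}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{How much treason can polarization on the sphere withstand?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract}.
Two groups of agents following a gradient flow on the \(n\)-sphere, \(n\ge2\), are known to polarize from almost all initial conditions if their undirected network is connected, attractive within the groups, and repulsive between them.
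We determine how far this result survives anomalous links, which carry the wrong sign.
Suppose that polarization is still linearly stable.
It remains almost global if every anomalous link touches a set of at most \(n-2\) agents whose removal leaves the network connected.
We construct a counterexample with \(n-1\) such agents.
It also remains almost global if the Laplacian of the anomalous links is at most \((n-2)/n\) times that of the other links, and we show that this constant is optimal.
For \(n\ge3\), a single anomalous link is harmless whenever its weight is below the effective conductance between its ends.
For \(n=2\), no positive fraction of that conductance is safe for all networks.

\section{Introduction}
\label{sec:intro}
Picture two camps in which everyone moves toward friends and away from foes.
If opinions are points on a sphere of dimension at least two, the camps almost surely end up at opposite poles, however the connected network is wired.
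This is the global result of Mi, Gon\c{c}alves and Markdahl \cite[\S3.3]{mi}, whose other results are local and concern general hypersurfaces.
It assumes perfect loyalty.
Their paper closes with an experiment on what it calls treason \cite[\S5.3]{mi}: one link between the camps is made attractive, and the largest weight that polarization tolerates is recorded.
The recorded weights differ from link to link, which is left unexplained, and they do not appear to depend on the initial condition.

The second observation suggests a principle: as long as treason does not destabilize polarization, it does not affect the outcome.
This is not automatic.
An anomalous link can frustrate the network, and a frustrated network may have stable states far from the polarized one.
We ask how many traitors, and how strong a treason, the principle can bear.

Much of the related work concerns the same energy under another name, the Burer--Monteiro factorization of rank \(n+1\) with \(N\) agents.
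Markdahl et al \cite{mtg} proved the case without anomalous links, and McRae and Boumal \cite{mb} allowed noise that is small compared with the algebraic connectivity.
Boumal et al \cite{bvb} showed that every local minimum is global if \(n+1>N/2\), or for generic weights if \(n\) exceeds about \(\sqrt{2N}\).
O'Carroll et al \cite{osv} and Waldspurger and Waters \cite{ww} gave essentially matching examples.
Following Ling \cite{ling}, Rakoto Endor and Waldspurger \cite{rw} proved that it suffices for the signed Laplacian to be positive definite modulo constants with condition number below \(n+1\).
McRae \cite{mcrae} added a diagonal preconditioner, motivated in part by the question of what a few negative weights do.
Wu \cite{wu} gave a bound in terms of the rank-width of the weight matrix.
None of these bounds is controlled by the number of anomalous links, since size, condition number and rank-width can all be large without any such link.
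For the linear problem, Zelazo and B\"urger \cite{zb} identified effective resistance as the stability threshold of one negative weight.

Our contribution is a pair of exact thresholds that do not depend on the size of the network.
They involve the treason number \(\tau\), which counts traitors subject to the other agents staying connected, and the treason strength \(\theta\), which compares anomalous with regular links (Definitions~\ref{def:tau} and~\ref{def:theta}).
Polarization is linearly stable when \(\theta<1\).
For such networks and \(n\ge2\), we prove the following.
\begin{enumerate}[(i)]
\item Polarization is almost global if \(\tau\le n-2\), and need not be if \(\tau=n-1\) (Theorems~\ref{thm:few} and~\ref{thm:barrel}).
\item It is almost global if \(\theta\le(n-2)/n\), and need not be for any larger value (Theorems~\ref{thm:weak} and~\ref{thm:melon}).
\item On the \(2\)-sphere, it can fail to be almost global with one anomalous link and arbitrarily small \(\theta\) (Theorem~\ref{thm:one}).
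\end{enumerate}
Thus the principle suggested by the one-link experiment holds for every \(n\ge3\), and fails on the sphere where the experiment was run.
The positive half of (ii) follows quickly from the calculation in \cite{mtg,mb}, and the factor \((n-2)/n\) already appears in \cite{mabb}.
The new part of (ii) is its optimality.

\section{Setup}
\label{sec:setup}
\subsection{Gradient flow dynamics}
Let \(\Sp^n\subset\R^{n+1}\) be the unit sphere, with \(n\ge2\) throughout.
The agents \(\V=\{1,\dots,N\}\) are divided into two groups by labels \(s_i=\pm1\).
They interact through symmetric real weights \(a_{ij}\), positive for attraction and negative for repulsion.
Their opinions \(o_i\in\Sp^n\) obey
\[
  \dot o_i=(I-o_io_i')\sum_j a_{ij}(o_j-o_i),
\]
where the prime denotes transposition.
They are \emph{polarized} if \(o_i=s_io\) for some \(o\in\Sp^n\).
As in \cite{altafini,mi}, put \(x_i=s_io_i\) and \(w_{ij}=s_is_ja_{ij}\).
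The state \(\chi=(x_i)\) then satisfies
\begin{equation}
  \label{eq:flow}
  \dot\chi=-\tfrac12\grad V(\chi),\qquad
  V(\chi)=\sum_{\{i,j\}}w_{ij}|x_i-x_j|^2=\sum_{i,j}L_{ij}\ip{x_i}{x_j},
\end{equation}
where \(L\) is the Laplacian of the signed weights \(w_{ij}\).
The polarized states become
\[
  \C=\{\chi\in(\Sp^n)^N\mid x_1=\dots=x_N\}.
\]
Every symmetric matrix with zero row sums arises as \(L\), for any choice of labels.
We may therefore specify a network by writing down a translation invariant disagreement function \(V\) of this form.

\subsection{Networks with traitors}
A \emph{link} is a pair with \(w_{ij}\ne0\).
It is \emph{regular} if \(w_{ij}>0\) and \emph{anomalous} if \(w_{ij}<0\).
An anomalous link attracts across the groups or repels within one of them.

\begin{definition}[treason number]
  \label{def:tau}
  The number \(\tau\) is the least value of \(|T|+|F|\), over sets \(T\) of agents (the traitors) and \(F\) of links, such that every anomalous link lies in \(F\) or has an end in \(T\), and the graph induced on \(\V\setminus T\) is nonempty and connected.
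\end{definition}

A traitor may have any number of anomalous links.
In a connected network, \(\tau\) is at most the number of anomalous links.

Write \(L=L_+-L_-\), where \(L_+\) and \(L_-\) are the Laplacians of the regular and the anomalous links with weights \(|w_{ij}|\).

\begin{definition}[treason strength]
  \label{def:theta}
  If the regular links connect all agents, \(\theta\) is the least number with \(L_-\preceq\theta L_+\).
  Otherwise \(\theta=\infty\).
\end{definition}

Thus \(\theta<1\) if and only if \(f'Lf>0\) for all nonconstant \(f\in\R^N\).
In that case \(\C\) is the set of global minimizers of \(V\), and the linearized flow contracts all directions transverse to it.
This is what we mean by linear stability.

\subsection{Equilibria and traps}
At an equilibrium, \(\sum_jL_{ij}x_j=\lambda_ix_i\), where \(\lambda_i=\sum_jw_{ij}(1-\ip{x_i}{x_j})\).
Put \(S=L-\diag(\lambda_i)\), so that \(\sum_jS_{ij}x_j=0\).
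On tangent vectors \(\xi=(\xi_i)\), \(\xi_i\perp x_i\), the Hessian of \(V/2\) is
\begin{equation}
  \label{eq:hess}
  H(\xi)=\sum_{i,j}S_{ij}\ip{\xi_i}{\xi_j}
  =\sum_{\{i,j\}}w_{ij}\Bigl[|\xi_i-\xi_j|^2-(1-\ip{x_i}{x_j})(|\xi_i|^2+|\xi_j|^2)\Bigr].
\end{equation}
The infinitesimal rotations \(\xi_i=\Omega x_i\), with \(\Omega\) skew, lie in its kernel.
We use the following standard facts about analytic gradient flows on compact manifolds.

\begin{proposition}[{\cite{ak}, \cite[App.~A]{glpr}}]
  \label{prop:std}
  Every trajectory of \eqref{eq:flow} converges to an equilibrium.
  For almost every initial condition, the limit satisfies \(H\ge0\).
  Every local minimizer of \(V\) is Lyapunov stable.
\end{proposition}

Polarization is \emph{almost global} if almost every trajectory converges to \(\C\).
A local minimizer outside \(\C\) rules this out.
Our main examples have the following stronger property.

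\begin{definition}[trap]
  A trap is a nonempty compact set \(\M\), disjoint from \(\C\) and invariant under \(O(n+1)\), such that \(V\) is constant on \(\M\) and strictly larger on the rest of some neighborhood of \(\M\).
\end{definition}

Call an equilibrium a \emph{nondegenerate minimizer} if \(H\ge0\) and \(H\) vanishes only on infinitesimal rotations.
The orbit of a nondegenerate minimizer outside \(\C\) is a trap.
The next fact lets us impose constraints through large weights, a device also used in \cite{ww}.

\begin{proposition}
  \label{prop:pen}
  Let \(Q\ge0\) and \(V_1\) be continuous \(O(n+1)\)-invariant functions on \((\Sp^n)^N\).
  Suppose that the restriction of \(V_1\) to \(Z=Q^{-1}(0)\) has a trap \(\M\).
  Then for all large \(K\) the function \(KQ+V_1\) has a trap, and so does every continuous invariant function sufficiently close to it in the uniform norm.
\end{proposition}
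\begin{proof}
  Let \(v\) be the value of \(V_1\) on \(\M\).
  Choose a compact invariant neighborhood \(\mathcal N\) of \(\M\) that misses \(\C\), with \(V_1>v\) on \((\mathcal N\cap Z)\setminus\M\).
  The compact set \(\partial\mathcal N\cap\{V_1\le v\}\) misses \(Z\), so \(Q\) is bounded away from zero on it.
  For large \(K\), the minimum of \(KQ+V_1\) on \(\partial\mathcal N\) therefore exceeds its value \(v\) on \(\M\).
  This strict inequality survives small perturbations.
  The minimizers over \(\mathcal N\) then lie in its interior and form a trap.
\end{proof}

Taking \(Q=0\) shows that the existence of a trap survives small changes of the weights.

\section{Bad apples}
\label{sec:apples}
This section gives two conditions under which traitors do no global harm.
The argument of \cite{mtg,mb} sums the Hessian over conformal motions of the sphere.
We use conformal motions of the slices parallel to a subspace, and choose the subspace so that the anomalous links do not contribute.

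Let \(\W\subset\R^{n+1}\) be a subspace of dimension \(d\ge1\) with orthonormal basis \(\mathcal B\).
Write the projection of \(x_i\) onto \(\W\) as \(r_i\omega_i\), where \(r_i\ge0\) and \(\omega_i\in\W\) is a unit vector, arbitrary if \(r_i=0\).
Put \(c_{ij}=\ip{\omega_i}{\omega_j}\).
For \(v\in\mathcal B\), define a tangent vector by
\[
  \xi^v_i=r_i\bigl(v-\ip{v}{\omega_i}\omega_i\bigr).
\]

\begin{proposition}
  At every equilibrium,
  \begin{equation}
    \label{eq:trace}
    \sum_{v\in\mathcal B}H(\xi^v)=-2\sum_{\{i,j\}}w_{ij}r_ir_j(1-c_{ij})(d-2-c_{ij}).
  \end{equation}
\end{proposition}
\begin{proof}
  We have \(\sum_v\ip{\xi_i^v}{\xi_j^v}=r_ir_j(d-2+c_{ij}^2)\).
  Projecting \(\sum_jS_{ij}x_j=0\) onto \(\W\) gives \(\sum_{i,j}S_{ij}r_ir_jc_{ij}=0\).
  Subtract \(d-1\) times this identity from the sum of Hessians, and use
  \(d-2-(d-1)c+c^2=(1-c)(d-2-c)\).
  The diagonal terms vanish, and \(S_{ij}=-w_{ij}\) off the diagonal.
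\end{proof}

\subsection{Few traitors}
\begin{theorem}
  \label{thm:few}
  Suppose that \(\tau\le n-2\).
  Then every equilibrium with \(H\ge0\) lies in a linear hyperplane and is a global minimizer of \(V\).
  In particular, polarization is almost global if in addition \(\theta<1\).
\end{theorem}
\begin{proof}
  Take \(T\) and \(F\) attaining \(\tau\).
  Let \(\W\) be the orthogonal complement of the vectors \(x_t\), \(t\in T\), and \(x_i-x_j\), \(\{i,j\}\in F\).
  Then \(d\ge n+1-\tau\ge3\).
  We have \(r_t=0\) on \(T\), and \(r_i\omega_i=r_j\omega_j\) on \(F\).
  Hence each anomalous link contributes zero to \eqref{eq:trace}.

  Since \(d-2-c_{ij}\ge1-c_{ij}\), the right side of \eqref{eq:trace} is nonpositive, while each term on the left is nonnegative.
  It follows that
  \begin{enumerate}[(a)]
  \item \(\omega_i=\omega_j\) on every link with \(r_ir_j>0\);
  \item \(H(\xi^v)=0\) for all \(v\), so each \(\xi^v\) lies in the kernel of the semidefinite form \(H\).
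  \end{enumerate}

  Suppose that \(i\notin T\) and \(r_i=0\).
  The vector equal to \(v\) at agent \(i\) and zero elsewhere is then tangent.
  Pair it with \(\xi^v\), use (b), and sum over \(v\):
  \[
    0=\sum_v\sum_jS_{ij}\ip{v}{\xi_j^v}=-(d-1)\sum_jw_{ij}r_j .
  \]
  An anomalous link at \(i\) leads to an agent with \(r_j=0\), so all terms of the last sum are nonnegative.
  Thus \(r_j=0\) for every neighbor of \(i\).
  As \(\V\setminus T\) is connected, either all \(r_i\) vanish, or \(r_i>0\) throughout \(\V\setminus T\).
  By (a), the vectors \(r_i\omega_i\) lie on one line in either case.
  Some unit vector \(e\in\W\) is therefore orthogonal to every \(x_i\).

  The rest is the rank deficiency argument of \cite{jbas}.
  For any \(f\in\R^N\), the vector \((f_ie)\) is tangent, so \(S\succeq0\).
  Every state \((y_i)\) then satisfies
  \[
    V\bigl((y_i)\bigr)=\sum_{i,j}S_{ij}\ip{y_i}{y_j}+\sum_i\lambda_i\ge\sum_i\lambda_i=V(\chi).
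  \]
  The last assertion follows from Prop.~\ref{prop:std}.
\end{proof}

\begin{corollary}
  \label{cor:local}
  If \(\tau\le n-2\) and \(\C\) is locally asymptotically stable, then polarization is almost global.
\end{corollary}
\begin{proof}
  Since \(V\) decreases along trajectories, the points of \(\C\) are local minimizers, and Theorem~\ref{thm:few} gives \(\min V=0\).
  Suppose that a global minimizer \(\chi\) lies outside \(\C\).
  By the theorem, some unit vector \(e\) is orthogonal to all \(x_i\).
  The states \((sx_i+\sqrt{1-s^2}\,e)\), \(0<s\le1\), have disagreement \(s^2V(\chi)=0\).
  They are equilibria outside \(\C\) that accumulate on \(\C\), contradicting asymptotic stability.
  So \(\C\) is the set of global minimizers, and Prop.~\ref{prop:std} applies.
\end{proof}

\begin{corollary}
  \label{cor:res}
  Let \(n\ge3\).
  Suppose that the regular links connect all agents and that there is one anomalous link, of weight \(-b\).
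  Let \(R\) be the effective resistance between its ends, with the regular weights as conductances.
  Almost every trajectory polarizes if \(bR<1\), and almost none does if \(bR>1\).
\end{corollary}
\begin{proof}
  If the link is \(\{i,j\}\), then \(R=\max_f(f_i-f_j)^2/f'L_+f\) over nonconstant \(f\).
  Hence \(\theta=bR\), as in \cite{zb}.
  For \(bR<1\), use Theorem~\ref{thm:few}.
  For \(bR>1\), the matrix \(S=L\) at a point of \(\C\) has a negative eigenvalue, hence so does \(H\), and Prop.~\ref{prop:std} applies.
\end{proof}

\subsection{Weak traitors}
\begin{theorem}
  \label{thm:weak}
  If \(\theta\le(n-2)/n\), then polarization is almost global.
\end{theorem}
\begin{proof}
  Take an equilibrium with \(H\ge0\), and \(\W=\R^{n+1}\).
  Let \(E_+\) and \(E_-\) be the sums of \(|w_{ij}|(1-c_{ij})\) over the regular and the anomalous links.
  Applying \(L_-\preceq\theta L_+\) to each coordinate gives \(E_-\le\theta E_+\).
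  By \eqref{eq:trace},
  \[
    0\ge\sum_{\{i,j\}}w_{ij}(1-c_{ij})(n-1-c_{ij})
    \ge(n-2)E_+-nE_-+\sum_{\text{regular}}w_{ij}(1-c_{ij})^2 .
  \]
  The last sum must vanish, so the equilibrium lies in \(\C\).
\end{proof}

\section{Barrels}
\label{sec:barrels}
We now show that one more bad apple can spoil the barrel.
We build an explicit example on \(\Sp^2\), and then raise the dimension at the price of one traitor per step.
From here on, \(\av\) denotes an average over finitely many indices.

\subsection{A barrel on the 2-sphere}
Identify \(\R^3\) with \(\mathbb C\times\R\), and put \(\omega_j=e^{2\pi\mathrm ij/36}\) for \(j\in\mathbb Z/36\mathbb Z\).
The barrel has two hoops of agents \(x_j^\pm\) and two lids \(y^\pm\).
For any such pair, write \(\bar x=(x^++x^-)/2\) and \(\hat x=(x^+-x^-)/2\).
Complex conjugation is denoted by a star.
Put
\[
  u=\tfrac9{20},\qquad r=\sqrt{1-u^2},\qquad h=3u,\qquad \kappa=|\omega_1-1|^{-2}.
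\]
Averaging over \(j\) and the sign, define
\begin{equation}
  \label{eq:barrel}
  V_{\mathrm b}=\kappa\,\av|x^\pm_{j+1}-x^\pm_j|^2+4\,\av|\hat x_j|^2+h\,\av|x_j^\pm-y^\pm|^2-|\hat y|^2 .
\end{equation}
The only anomalous link joins the lids.
If the lids are assigned to different groups, it is an attractive intergroup link, as in the experiment of \cite{mi}.

\begin{proposition}
  \label{prop:barrel}
  The network \eqref{eq:barrel} has \(\theta<1\), and the state \(x_j^\pm=(r\omega_j,\pm u)\), \(y^\pm=(0,\pm1)\) is a nondegenerate minimizer.
\end{proposition}
\begin{proof}
  For scalar arguments, the regular part of \eqref{eq:barrel} is at least
  \[
    \av\bigl[4\hat x_j^2+h(\hat x_j-\hat y)^2\bigr]\ge\frac{4h}{4+h}\,\hat y^2=\frac{108}{107}\,\hat y^2 .
  \]
  Thus \(\theta\le107/108\).

  For arbitrary vectors \(\xi_j^\pm=(\zeta_j^\pm,v_j^\pm)\) and \(\eta^\pm\) in \(\mathbb C\times\R\), consider
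  \[
    H=V_{\mathrm b}(\xi,\eta)-(1+h)\,\av|\xi_j^\pm|^2-(h-hu-1)\,\av|\eta^\pm|^2 .
  \]
  Use the Fourier coefficients \(f[q]=\av_j\,\omega_j^{-q}f_j\), and put \(\ell_q=\kappa|\omega_q-1|^2\).
  Here \(\ell_0=0\), \(\ell_{\pm1}=1\), and \(\ell_q>1\) otherwise.
  Parseval's identity gives
  \begin{equation}
    \label{eq:fourier}
    \begin{split}
      H={}&\sum_{q\ne0}\Bigl[(\ell_q-1)\,|\bar\xi[q]|^2+(\ell_q+3)\,|\hat\xi[q]|^2\Bigr]+3\,|\hat\xi[0]-u\hat\eta|^2\\
      &+(1+hu)|\bar\eta|^2-2h\ip{\bar\xi[0]}{\bar\eta}-|\bar\xi[0]|^2 .
    \end{split}
  \end{equation}
  Every linear form that occurs here with a nonzero coefficient vanishes at the stated configuration.
  The configuration is thus in the kernel of \(H\), which differs from \(V_{\mathrm b}\) by a diagonal form.
  So it is an equilibrium, and the restriction of \(H\) to tangent vectors is the form \eqref{eq:hess}.

  Tangency means that \(\eta^\pm\) are horizontal and that
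  \begin{equation}
    \label{eq:tangent}
    r\re(\omega_j^{-1}\bar\zeta_j)+u\hat v_j=0,\qquad
    r\re(\omega_j^{-1}\hat\zeta_j)+u\bar v_j=0 .
  \end{equation}
  Since \(1+h^2/(1+hu)=1372/643<2.14\), the second line of \eqref{eq:fourier} is at least
  \begin{equation}
    \label{eq:loss}
    -2.14\,|\bar\zeta[0]|^2-\bar v[0]^2 .
  \end{equation}
  We recover both losses from the first line.
  Mode \(0\) of the second equation in \eqref{eq:tangent} gives
  \[
    4|\hat\zeta[1]|^2\ge\frac{4u^2}{r^2}\,\bar v[0]^2=\frac{324}{319}\,\bar v[0]^2 .
  \]
  Mode \(1\) of the first equation gives \(2u\hat v[1]=-r(\bar\zeta[2]+\bar\zeta[0]^*)\).
  Put \(\nu=\ell_2-1=1+2\cos10^\circ>2.96\) and \(g=2r^2/u^2=638/81>7.87\).
  As \(\hat v\) is real,
  \[
    \nu|\bar\zeta[2]|^2+4|\hat v[1]|^2+4|\hat v[-1]|^2
    =\nu|\bar\zeta[2]|^2+g\,|\bar\zeta[2]+\bar\zeta[0]^*|^2
    \ge\frac{\nu g}{\nu+g}|\bar\zeta[0]|^2\ge2.15\,|\bar\zeta[0]|^2 .
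  \]
  These two estimates use different terms of \eqref{eq:fourier}.
  Comparing with \eqref{eq:loss}, we get \(H\ge0\), with equality only if \(\bar\xi[0]=0\).

  In the case of equality, \eqref{eq:fourier} further gives \(\bar\eta=0\) and \(\hat\xi_j=u\hat\eta\), and \(\bar\xi\) has only the modes \(\pm1\).
  Then \(\hat v=0\), and \eqref{eq:tangent} forces \(\bar\zeta[-1]=0\) and \(\bar\zeta[1]\in\mathrm i\R\) and determines \(\bar v\) from \(\hat\eta\).
  The kernel has dimension at most three, so it consists of the infinitesimal rotations.
\end{proof}

\subsection{Stacking barrels}
\begin{theorem}
  \label{thm:barrel}
  For every \(n\ge2\), there is a network with \(\tau=n-1\) and \(\theta<1\) that has a trap on \(\Sp^n\).
\end{theorem}
\begin{proof}
  We construct by induction a network with \(\theta<1\), a trap, and a set \(T\) of \(n-1\) traitors as in Definition~\ref{def:tau} with \(F=\emptyset\).
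  Theorem~\ref{thm:few} then gives \(\tau=n-1\).
  For \(n=2\), take the barrel, with one lid as the traitor.

  Let \(V_0\) be such a network on \(\Sp^n\), and let \(v>0\) be its value on a trap \(\M_0\).
  Fix \(t\in T\).
  On \(\Sp^{n+1}\), give each agent \(x_i\) a twin \(\tilde x_i\), add one more agent \(y\), and set
  \[
    Q=\sum_{i\ne t}|\tilde x_i-x_i-\tilde x_t+x_t|^2,\qquad
    V_1=V_0\bigl((x_i)\bigr)+\bigl|y-\tfrac12(x_t+\tilde x_t)\bigr|^2 .
  \]
  Both forms are translation invariant and positive semidefinite.
  The only new links that touch neither \(t\) nor its twin join \(x_i\) to \(\tilde x_i\), and these are regular.
  So \(T\) and the twin of \(t\) cover all anomalous links of \(KQ+V_1\), for any \(K>0\).

  On \(Z=Q^{-1}(0)\) we have \(\tilde x_i-x_i=2z\) for a common vector \(z\).
  Where \(0<|z|<1\), the unit norm constraints say that
  \[
    x_i=\rho p_i-z,\qquad \tilde x_i=\rho p_i+z,\qquad \rho=\sqrt{1-|z|^2},
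  \]
  with \(p_i\) in the unit sphere of \(z^\perp\), a copy of \(\Sp^n\).
  There
  \[
    V_1=\rho^2V_0\bigl((p_i)\bigr)+(1-\rho)^2+\rho\,|y-p_t|^2 .
  \]
  The function \(\rho^2v+(1-\rho)^2\) has its unique minimum at \(\rho=1/(1+v)\in(0,1)\).
  Hence the conditions \((p_i)\in\M_0\), \(y=p_t\), \(\rho=1/(1+v)\) define a trap of \(V_1\) restricted to \(Z\).
  They do not depend on the identification of \(z^\perp\) with \(\R^{n+1}\), because \(\M_0\) is invariant.

  By Prop.~\ref{prop:pen}, \(KQ+V_1\) has a trap for large \(K\), and still has one after a small positive weight is added to every pair of agents.
  This addition makes \(L\) positive definite modulo constants and connects all agents other than the \(n\) traitors.
\end{proof}

\subsection{Two variations}
The connectivity requirement in Definition~\ref{def:tau} cannot be dropped.

\begin{proposition}
  \label{prop:cut}
  For every \(n\ge2\), there is a connected network in which two agents cover all anomalous links, \(\C\) is the set of global minimizers, and \(V\) has a local minimizer outside \(\C\).
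\end{proposition}
\begin{proof}
  Take agents \(y^\pm\), and \(z_j,x_j^\pm\) for \(1\le j\le n\).
  Put
  \[
    V=\sum_{j,\pm}|x_j^\pm-q_j^\pm|^2+\epsilon|\hat y|^2,\qquad
    q_j^\pm=\tfrac12(z_j+\bar y)\pm\tfrac{\sqrt3}2\hat y .
  \]
  All anomalous links touch \(y^\pm\).
  If \(V=0\), then \(y^+=y^-\) and \(x_j^\pm\) is the midpoint of \(z_j\) and \(y^+\), so the state lies in \(\C\).

  Consider the state \(y^\pm=\pm e_{n+1}\), \(z_j=e_j\), \(x_j^\pm=q_j^\pm\), where \(V=\epsilon\).
  Every state satisfies \(\bar y\perp\hat y\), \(|\hat y|^2=1-|\bar y|^2\), and
  \[
    |q_j^+|^2+|q_j^-|^2-2=\ip{z_j}{\bar y}-|\bar y|^2 .
  \]
  Near the chosen state, \(z_1,\dots,z_n,\hat y\) is close to an orthonormal basis and \(\bar y\) is small.
  So for some \(j\) the right side is at least a constant times \(|\bar y|\) in absolute value.
  Since \(|x_j^\pm|=1\), the sum in \(V\) is then at least \(c|\bar y|^2\), with \(c>0\) independent of \(\epsilon\).
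  For \(0<\epsilon\le c\), we get \(V\ge\epsilon\) nearby.
\end{proof}

The traitors in Theorem~\ref{thm:barrel} have many anomalous links.
If links are counted instead of agents, Theorem~\ref{thm:few} is still optimal to within one.
The following example extends the axial configuration of \cite{osv}.

\begin{proposition}
  \label{prop:links}
  For every \(n\ge2\), there is a network with \(6n\) agents, \(n\) anomalous links and \(\theta<1\) that has a local minimizer outside \(\C\).
\end{proposition}
\begin{proof}
  Take agents \(y_\alpha\) and \(x_\alpha^\pm\) for \(\alpha\in\{\pm e_1,\dots,\pm e_n\}\subset\R^{n+1}\).
  Let \(Y\) and \(X^\pm\) be their averages over \(\alpha\), and \(X=(X^++X^-)/2\).
  Put \(m_\alpha=(y_\alpha+y_{-\alpha})/2\), \(d_\alpha=(y_\alpha-y_{-\alpha})/2\), and
  \[
    V=\av|x_\alpha^\pm-X^\pm|^2+\tfrac12\av|x_\alpha^\pm-y_\alpha|^2+K\delta^2,\qquad
    \delta^2=\av|m_\alpha-Y|^2 .
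  \]
  The anomalous links are the \(n\) pairs \(\{y_\alpha,y_{-\alpha}\}\).
  The first two terms vanish together only on constants, so \(\theta<1\).
  Let \(\varepsilon_\alpha^\pm=x_\alpha^\pm-X^\pm-\frac12(y_\alpha-Y)\) and \(\varepsilon^2=\av|\varepsilon_\alpha^\pm|^2\).
  Expanding with the unit norms gives
  \begin{equation}
    \label{eq:axial}
    V=\tfrac34+\varepsilon^2+K\delta^2-\ip XY+\tfrac14|Y|^2 .
  \end{equation}

  We work near the state \(y_\alpha=\alpha\), \(x_\alpha^\pm=\frac12\alpha\pm\frac{\sqrt3}2e_{n+1}\), where \(V=3/4\).
  The constants below do not depend on \(K\).
  The \(d_\alpha\) span a hyperplane, with orthogonal projection \(P\) and unit normal \(e\) close to \(e_{n+1}\).
  From \(\ip{m_\alpha}{d_\alpha}=0\) we get \(|PY|=O(\delta)\).
  From \(x_\alpha^\pm=X^\pm+d_\alpha/2+O(\varepsilon+\delta)\) and \(|x_\alpha^\pm|=|x_{-\alpha}^\pm|\) we get \(|PX^\pm|=O(\varepsilon+\delta)\).
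  Finally, \(1-|X^\pm|^2=\av_\alpha|\frac12(y_\alpha-Y)+\varepsilon_\alpha^\pm|^2\), so
  \[
    \bigl||X^+|^2-|X^-|^2\bigr|\le2\varepsilon+O(\varepsilon^2).
  \]
  Since \(\ip{X^+-X^-}{e}=\sqrt3+o(1)\), it follows that \(|\ip Xe|\le\varepsilon/\sqrt3+o(\varepsilon+\delta)\).
  Completing the square along \(e\) in \eqref{eq:axial} yields
  \[
    V-\tfrac34\ge\varepsilon^2+K\delta^2-\ip Xe^2-|PX||PY|
    \ge\tfrac12\varepsilon^2+K\delta^2-O\bigl(\delta(\varepsilon+\delta)\bigr)
  \]
  in a small neighborhood.
  This is nonnegative for large \(K\).
\end{proof}

\section{Melons}
\label{sec:melons}
To show that Theorem~\ref{thm:weak} is optimal, we cover the sphere with a fine net of agents, like the rind of a cantaloupe.
The net imitates the identity map of \(\Sp^n\), whose Dirichlet energy has conformal directions that are unstable for \(n\ge3\) and neutral for \(n=2\) \cite{smith}.

\subsection{The net}
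Fix \(m\ge3\).
By \cite{sz}, there is a finite family \(p_i\in\Sp^n\) whose average equals the spherical average for all polynomials of degree at most \(2m\).
Adjoining its negative, we may assume that the indices come in pairs with \(p_{-i}=-p_i\).
For scalar or vector functions of \(i\), put \((f,g)=\av_i\ip{f_i}{g_i}\) and \(\|f\|^2=(f,f)\).
Let \(f_{\mathrm e}\) and \(f_{\mathrm o}\) be the even and odd parts under \(i\mapsto-i\).

Let \(\psi_m(c)\) be the multiple of \((1+c)^m\) for which \(\psi_m(\ip p\cdot)\) has spherical average one.
By the Funk--Hecke and Rodrigues formulas, averaging against this kernel multiplies spherical harmonics of degree \(l\le m\) by
\[
  \mu_l=\prod_{k=0}^{l-1}\frac{m-k}{m+n+k}.
\]
Put \(\varphi_m=\psi_m/(1-\mu_1)\), and define
\[
  (\Delta f)_i=\av_j\,\varphi_m(\ip{p_i}{p_j})(f_i-f_j).
\]
The form \((f,\Delta f)\) describes a network of regular links, none of which joins antipodal points.
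The operator \(\Delta\) preserves parity.
By the choice of the \(p_i\), it has the eigenvalue \((1-\mu_l)/(1-\mu_1)\) on harmonics of degree \(l\le m\), and \(1/(1-\mu_1)\) on their orthogonal complement.
So it is \(0\) on constants, \(1\) on linear functions, and on the complement of these it is at least
\begin{equation}
  \label{eq:beta}
  \beta=\frac{1-\mu_2}{1-\mu_1}=\frac{(n+1)(2m+n)}{n(m+n+1)}>1 .
\end{equation}

\begin{theorem}
  \label{thm:melon}
  For every \(n\ge2\) and every \(\theta\) with \((n-2)/n<\theta<1\), there is a network of treason strength \(\theta\) that has a trap on \(\Sp^n\).
\end{theorem}
\begin{proof}
  Take \(V(\chi)=(\chi,\Delta\chi)-\theta\|\chi_{\mathrm o}\|^2\).
  The anomalous links are the pairs \(\{i,-i\}\).
  The strength is \(\theta\), because \((f,\Delta f)\ge\|f_{\mathrm o}\|^2\) with equality for linear \(f\).
  The state \(x_i=p_i\) is an equilibrium, with
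  \[
    H(\xi)=\bigl(\xi_{\mathrm o},(\Delta-1)\xi_{\mathrm o}\bigr)+\bigl(\xi_{\mathrm e},(\Delta-1+\theta)\xi_{\mathrm e}\bigr).
  \]
  Both parts of a tangent vector are tangent.
  The first term is nonnegative and vanishes only if \(\xi_{\mathrm o}=(\Omega p_i)\) for a matrix \(\Omega\).
  Tangency then makes the spherical average of \(\ip p{\Omega p}^2\) zero, so \(\Omega\) is skew.

  For the second term, let \(a=\av\xi_{\mathrm e}\) and \(\xi^a(p)=a-\ip app\).
  By tangency,
  \[
    |a|^2=(\xi_{\mathrm e},\xi^a)\le\|\xi_{\mathrm e}\|\,|a|\sqrt{n/(n+1)} .
  \]
  Hence \((\xi_{\mathrm e},\Delta\xi_{\mathrm e})\ge\beta(\|\xi_{\mathrm e}\|^2-|a|^2)\ge\beta\|\xi_{\mathrm e}\|^2/(n+1)\).
  By \eqref{eq:beta}, \(\beta/(n+1)\to2/n>1-\theta\) as \(m\to\infty\).
  For large \(m\), the state is therefore a nondegenerate minimizer.
\end{proof}

\subsection{A barrel inside a melon}
On \(\Sp^2\), the net without anomalous links is almost stable.
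We can then tie a heavy net to the barrel.
The barrel holds the conformal directions in place, while the net makes the resistance between the lids small.
We first quantify the near stability, keeping the notation \(\xi^a(p)=a-\ip app\).

\begin{proposition}
  \label{prop:near}
  Let \(n=2\).
  Let \(\zeta\) be a tangent vector at \((p_i)\) that is orthogonal to all infinitesimal rotations and to all fields \(\xi^a\).
  Put \(D=(\zeta,\Delta\zeta)\).
  Then \(\|\zeta\|^2\le\frac57D\), and for every \(a\in\R^3\) the vector \(\xi=\xi^a+\zeta\) satisfies
  \[
    \bigl(\xi,(\Delta-1)\xi\bigr)\ge\tfrac27D-\tfrac2m|a|^2 .
  \]
\end{proposition}
\begin{proof}
  Here \(\beta=3(m+1)/(m+3)\ge2\).
  The vector \(\zeta\) has mean zero, and its projection onto linear fields is \(Bp\) with \(B\) symmetric and traceless.
  For such \(B\) we have \(\av\ip{p_i}{Bp_i}^2=\frac25\|Bp\|^2\).
  Tangency gives \(\|Bp\|^2=(\zeta,Bp)\le\sqrt{3/5}\,\|\zeta\|\|Bp\|\).
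  Hence \(D\ge2\|\zeta\|^2-\|Bp\|^2\ge\frac75\|\zeta\|^2\).

  The components of \(\ip app-a/3\) are harmonics of degree two.
  The tangential part of \((\Delta-1)\xi^a\) is therefore \((\beta/3-1)\xi^a=-2\xi^a/(m+3)\).
  So the cross term with \(\zeta\) vanishes, and the estimate follows.
\end{proof}

\begin{theorem}
  \label{thm:one}
  For every \(\theta_0>0\), there is a network with exactly one anomalous link and \(\theta<\theta_0\) that has a trap on \(\Sp^2\).
\end{theorem}
\begin{proof}
  We choose a large integer \(l\), then a large weight \(M\), and then a large degree \(m\).
  Put \(\epsilon=l^{-1/2}\).
  Constants \(C\) are absolute, and constants \(C_l\) depend only on \(l\).
  On \(\Sp^2\) we have \(\psi_m(c)=(m+1)((1+c)/2)^m\), so that
  \begin{equation}
    \label{eq:deriv}
    \varphi_m=\frac{m+2}2\,\psi_m=\frac{d\psi_{m+1}}{dc},
  \end{equation}
  and \((1-c)\varphi_m(c)\) has spherical average one.
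  The same holds with \(l\) in place of \(m\).

  \emph{The network.}
  Call the \(74\) agents of the barrel \(z_k\), and let \(q_k\) be their positions in Prop.~\ref{prop:barrel}.
  Put \(\Psi(p)=\sum_k\psi_{l+1}(\ip{q_k}p)\).
  Let \(g\) be the polynomial function of degree at most \(l+1\) on \(\Sp^2\) whose average against \(\psi_{m+1}(\ip p\cdot)\) is \(\Psi(p)\).
  The relevant multipliers tend to one as \(m\to\infty\), so \(g\to\Psi\) uniformly.
  For large \(m\), the values \(g_i=g(p_i)\) thus satisfy \(\av|g_i|\le C\) and \(\max|g_i|\le C_l\).
  With \(c_{ki}=\ip{q_k}{p_i}\) and \(c_{ij}=\ip{p_i}{p_j}\), define
  \[
    V=V_{\mathrm b}(z)+\epsilon\sum_k\av_i\,\varphi_l(c_{ki})|z_k-x_i|^2
    +\tfrac12\av_{i,j}\,\varphi_m(c_{ij})(M-\epsilon g_i-\epsilon g_j)|x_i-x_j|^2 .
  \]
  For large \(M\) we have \(M-\epsilon g_i-\epsilon g_j\ge M/2\), so the only anomalous link is that of the barrel.

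  \emph{Strength.}
  Let \(f\) be a scalar function of the agents, with mean \(\bar f\) over the net.
  For each \(k\),
  \[
    (f_k-\bar f)^2\le2\,\av_i\psi_l(c_{ki})(f_k-f_i)^2+2(l+1)\,\av_i(f_i-\bar f)^2 .
  \]
  The last average is at most \((f,\Delta f)\), and \(\epsilon\varphi_l\ge\frac12\sqrt l\,\psi_l\).
  Applying this to the two lids gives \(\theta\le C(\epsilon+l/M)\), which is below \(\theta_0\) for large \(l\) and \(M\).

  \emph{Equilibrium.}
  Consider the state \(z_k=q_k\), \(x_i=p_i\).
  The pull of the net on \(z_k\) is parallel to \(q_k\), by the Funk--Hecke formula.
  The pull on \(x_i\) is, up to a positive factor and a normal vector,
  \[
    \epsilon\sum_k\varphi_l(c_{ki})q_k-\epsilon\,\av_j\,\varphi_m(c_{ij})g_jp_j .
  \]
  For \(m\ge l+2\), the average over \(j\) equals the spherical one.
  By \eqref{eq:deriv} and the choice of \(g\), both the sum and the average have tangential part \(\grad\Psi(p_i)\).
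  They cancel, so the state is an equilibrium.

  \emph{Hessian.}
  Take a tangent vector with components \(\eta_k\) on the barrel and \(\xi_i\) on the net.
  After subtracting an infinitesimal rotation, we may write \(\xi=\xi^a+\zeta\) as in Prop.~\ref{prop:near}.
  The last expression in \eqref{eq:hess} is additive in the weights, so we estimate four contributions separately.
  We use \(|\xi^a|\le|a|\) and \(|\xi^a(p)-\xi^a(q)|^2\le8|a|^2(1-\ip pq)\).
  \begin{enumerate}[(a)]
  \item The barrel contributes its own Hessian \(H_{\mathrm b}(\eta)\).
  \item The weights proportional to \(M\) contribute at least \(\frac27MD-2M|a|^2/m\).
  \item The weights containing \(g\) contribute, in absolute value, at most
    \[
      \epsilon\,\av_{i,j}\,\varphi_m(c_{ij})|g_i|\bigl[|\xi_i-\xi_j|^2+(1-c_{ij})(|\xi_i|^2+|\xi_j|^2)\bigr]
      \le C\epsilon|a|^2+C_lD .
    \]
    Here the semidefinite form on the left is bounded by twice the sum of its values at \(\xi^a\) and \(\zeta\).
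    We use \(\av|g_i|\le C\) for the former and \(\max|g_i|\le C_l\) for the latter.
  \item For the ties between barrel and net, note that \(\epsilon\varphi_l\ge\psi_l\).
    Average the inequality
    \[
      |\eta_k-\xi_i|^2\ge\tfrac13|\eta_k-\xi^a(q_k)|^2-|\xi^a(q_k)-\xi^a(p_i)|^2-|\zeta_i|^2
    \]
    against \(\psi_l(c_{ki})\).
    The last two terms cost at most \(C|a|^2/l+C_lD\).
    The terms of \eqref{eq:hess} with the factor \(1-c_{ki}\) cost at most \(C\epsilon(|\eta|^2+|a|^2)+C_lD\).
  \end{enumerate}

  The form \(H_{\mathrm b}(\eta)+\frac13\sum_k|\eta_k-\xi^a(q_k)|^2\) is positive definite in \((\eta,a)\).
  Indeed, if it vanishes, then \(\eta_k=\Omega q_k=\xi^a(q_k)\) for a skew \(\Omega\), by Prop.~\ref{prop:barrel}.
  The set of the \(q_k\) is antipodally symmetric, \(\Omega q\) is odd in \(q\), and \(\xi^a(q)\) is even.
  So both vanish at every \(q_k\), which gives \(\eta=0\) and \(a=0\).
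  Hence, for an absolute constant \(c_0>0\),
  \[
    H\ge\Bigl(c_0-C\epsilon-\frac{2M}m\Bigr)\bigl(|\eta|^2+|a|^2\bigr)+\Bigl(\frac27M-C_l\Bigr)D .
  \]
  Both coefficients are positive when \(l\), \(M\) and \(m\) are chosen large in this order.
  The state is a nondegenerate minimizer outside \(\C\).
\end{proof}

\section{Numerical examples}
\label{sec:num}
Table~\ref{tab:res} compares the tolerances on \(\Sp^2\) reported in \cite[\S5.3]{mi} with the threshold \(1/R\).
The symmetric network there has the links \(12,13,24,27,34,35,56,67\), and the asymmetric one has \(47\) in place of \(67\).
We take unit weights, delete the anomalous link, and compute \(R\) by the series and parallel rules.

\begin{table}[ht]
  \centering
  \begin{tabular}{l|cc|cccc}
    & \multicolumn{2}{c|}{symmetric} & \multicolumn{4}{c}{asymmetric}\\
    link & \(24\) & \(27\) & \(24\) & \(27\) & \(34\) & \(35\)\\ \hline
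    reported in \cite{mi} & 0.41 & 0.23 & 0.56 & 0.82 & 0.35 & none\\
    \(1/R\) & \(3/7\) & \(1/4\) & \(5/6\) & \(4/7\) & \(3/8\) & \(0\)
  \end{tabular}
  \caption{Reported tolerances and effective conductances.}
  \label{tab:res}
\end{table}

The reported values lie just below \(1/R\), as one expects from runs of finite length, except that the entries for \(24\) and \(27\) in the asymmetric network appear to be interchanged.
The link \(35\) is a bridge of that network, which accounts for the missing value.
For \(n\ge3\), Corollary~\ref{cor:res} makes \(1/R\) the threshold for almost all initial conditions.
For \(n=2\), it is the threshold of linear stability, and Theorem~\ref{thm:one} shows that in general it guarantees nothing global.

\section{Conclusions}
On \(\Sp^n\) with \(n\ge2\), linearly stable polarization stays almost global under \(n-2\) traitors who leave the other agents connected, and under any treason of strength at most \((n-2)/n\).
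Neither bound can be raised.
One count is left undecided.
Among networks with linearly stable polarization, the least number of anomalous \emph{links} that can prevent almost global convergence is one for \(n=2\).
For \(n\ge3\), Theorem~\ref{thm:few} and Prop.~\ref{prop:links} show only that it is \(n-1\) or \(n\).

\end{document}
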